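\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Qone}{Q_{\infty,1}}
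\newcommand{\Qtwo}{Q_{\infty,2}}
\DontPrintSemicolon
\SetKwInput{KwInput}{Input}

\title{Path-Length Guarantees for All Utilities at Once\\ in Adversarial Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a single run of a $K$-armed bandit algorithm can have small regret under every increasing transformation $\varphi$ of the losses, that is, for every attitude toward risk. On general loss sequences, two transformations already force linear regret. We show that path length determines what is possible. For oblivious losses with increments $\delta_t=\|\ell_t-\ell_{t-1}\|_\infty$, we give one algorithm whose regret is
\[
\otil\Bigl(K+\sqrt{K\textstyle\sum_t\delta_t^2}+\textstyle\sum_t\delta_t\,\omega_\varphi(\delta_t)\Bigr)
\]
simultaneously for all $\varphi$ with slopes in $[1/\kappa,1]$, where $\kappa$ is fixed and $\omega_\varphi$ is the modulus of continuity of $\varphi'$. The algorithm knows neither $\varphi$ nor any path length. Linear $\varphi$ gives the second-order bound of \citet{zhang2026}. Under any uniform bound on the increments, the algorithm matches, for each individual $\varphi$ and up to logarithmic factors, a lower bound for learners that serve only $\varphi$ and the identity. We also determine the worst case over $\varphi$ for every $\kappa\in[2,\infty]$. It is $\widetilde\Theta(\min\{\kappa(K+q),\sqrt{T(K+q)}\})$ over $T$ rounds when $\sum_t\delta_t\le q$.
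\end{abstract}

\section{Introduction}

In an adversarial bandit problem, a table of losses $\ell_1,\ldots,\ell_T\in[0,1]^K$ is fixed in advance and hidden from a learner. On round $t$ the learner pulls an arm $I_t$ and sees only its own loss $c_t=\ell_{t,I_t}$. In the worst case, the best achievable regret to a fixed arm is of order $\sqrt{KT}$ \citep{auer2002,audibert2009}.

Much smaller regret is possible when the table changes slowly. Write
\[
 \delta_t\triangleq\|\ell_t-\ell_{t-1}\|_\infty,\qquad
 Q_{\infty,p}\triangleq\sum_{t=2}^T\delta_t^p .
\]
Improving on \citet{wei2018}, \citet{bubeck2019} obtained regret $\otil(K+\sqrt{K\Qone})$ by tilting play toward an arm that has just done well. \citet{zhang2026} recently proved that this algorithm attains the second-order rate $\otil(K+\sqrt{K\Qtwo})$.

These guarantees add up losses in the units in which they are recorded. A user who minds one long delay more than several short ones adds up $\varphi(c_t)$ instead, for some increasing $\varphi$. We call $\varphi$ a \emph{utility}, although smaller values are better. A Lipschitz utility that is announced in advance causes no difficulty, since the learner can run on $\varphi(c_t)$. An unknown utility is another matter. Suppose that one arm always loses $1/2$ and another loses $0$ or $1$ according to a fair coin. A strictly convex utility prefers the first arm and a strictly concave one prefers the second, so every learner has linear regret for one of them.

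This example has linear path length. On a slowly changing table, the learner can sometimes tell which of two arms is better \emph{at present}, and all utilities agree with that comparison. The recent-arm tilt collects exactly this kind of gain, and \citet{zhang2026} spends it on the variance of a loss estimator. The gain might also pay for disagreements between utilities, which suggests the following question.

\begin{center}
\emph{Can one run of a bandit algorithm enjoy a path-length guarantee for every utility at once,\\ and which path length does each utility have to pay?}
\end{center}

\paragraph{Contributions.}
Let $\cU_\kappa$ be the class of utilities with slopes in $[1/\kappa,1]$. In Section~\ref{sec:main}, we construct an algorithm that takes only $K,T,\kappa$ as input. For all $\varphi\in\cU_\kappa$ simultaneously, its regret is at most
\[
 \kappa^{\order(1)}\Bigl(K\log(KT)\log T+\sqrt{K\log(KT)\,\Qtwo}
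 +\sum_{t=2}^T\delta_t\,\omega_\varphi(\delta_t)\Bigr).
\]
Thus the smoothness of a utility selects the order of its path length. The last term vanishes for linear $\varphi$. It is $\order(\Qtwo)$ when $\varphi'$ is Lipschitz, it is $\order(Q_{\infty,p})$ when $\varphi'$ is H\"older with exponent $p-1$, and it never exceeds $\Qone$. For each $\varphi$ and each uniform bound on the increments, we match the resulting guarantee, up to logarithms and powers of $\kappa$, with a lower bound that involves only $\varphi$ and the identity. In this sense, serving all utilities is no harder than serving two. For the identity, the square-root term also saves the factor $\sqrt{\log T}$ that \citet{zhang2026} pays for not knowing $\Qtwo$, though our additive term is larger by $\log T$.

The power of $\kappa$ in this bound is large, and we have not optimized it. Section~\ref{sec:kappa} finds the right dependence on $\kappa$ for the worst utility. When $\Qone\le q$, the minimax regret is $\widetilde\Theta(\min\{\kappa(K+q),\sqrt{T(K+q)}\})$. In particular, some lower bound on the slopes is necessary for regret that is polylogarithmic in $T$.

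\paragraph{Related work.}
The only earlier guarantees we know that cover all utilities are bounds on dynamic regret, which compares the learner with the best arm of each round. The results of \citet{wei2016} give $\otil(\sqrt{KT(1+\Qone)})$ in this way, as discussed by \citet{bubeck2019}. This route cannot avoid $\sqrt{KT}$, even when the losses change only a constant number of times. Our bounds remove the polynomial dependence on $T$ for fixed $\kappa$, and they replace the product $K\Qone$ by a sum when $\kappa=\infty$.

The class $\cU_\kappa$ is the one behind the almost stochastic dominance of \citet{leshno2002}. \citet{evendar2006} study online learning under a single, known risk criterion. U-calibration \citep{kleinberg2023,frongillo2026} and prediction with expert evaluators \citep{chernov2009} do handle many loss functions at once. They work with full information and proper losses, for which the true forecast is optimal under every loss. No such common optimum exists in the coin example.

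Several of our tools come from earlier work. The common baseline and the tilt toward low observed losses are due to \citet{bubeck2019}. From \citet{zhang2026} we take the insight that the tilt has only a second-order cost on oblivious tables, and the use of a repeated pull to measure movement. We weight the objectives as in Blackwell approachability \citep{blackwell1956,abernethy2011}. \citet{qian2026} combine approachability with a log-barrier and negative regret to control static and dynamic regret together. Barriers on a lifted cone appear in \citet{lee2020}, and correction terms that move a cost to the comparator appear in \citet{steinhardt2014,chen2021}. The new ingredients are a selection rule that satisfies any weighted mixture of utilities, and a multiscale barrier that learns a utility together with its modulus of continuity.

\section{Notations and Problem Setting}

\paragraph{Notation.}
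We write $[K]=\{1,\ldots,K\}$, $\Delta_K$ for the simplex, and $z_\pm=\max\{\pm z,0\}$. The norm of a function on $[0,1]$ is its $L^2$ norm. Throughout, $K,T,\kappa\ge2$. The relation $X\lesssim Y$ means $X\le\kappa^CY$ for an absolute constant $C$.

\paragraph{Problem setting.}
The loss table is oblivious, and the learner observes only $c_t=\ell_{t,I_t}$. The class $\cU_\kappa$ consists of the functions $\varphi(u)=\int_0^u\varphi'$ with measurable $\varphi':[0,1]\to[1/\kappa,1]$. It contains the identity $\id$. The regret under $\varphi$ is
\[
 \Reg_T(\varphi)\triangleq\max_{i\in[K]}\E\Bigl[\sum_{t=1}^T\bigl(\varphi(c_t)-\varphi(\ell_{t,i})\bigr)\Bigr],
\]
so each utility has its own best arm. We measure the nonlinearity of $\varphi$ by
\[
 \omega_\varphi(d)\triangleq\sup_{|u-v|\le d}|\varphi'(u)-\varphi'(v)|,\qquad
 \sigma_\varphi(d)\triangleq\max_{|u-v|\le d}
 \Bigl|\frac{\varphi(u)+\varphi(v)}2-\varphi\Bigl(\frac{u+v}2\Bigr)\Bigr|,
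\]
and we set $Q_\varphi\triangleq\sum_{t=2}^T\delta_t\,\omega_\varphi(\delta_t)$.

\paragraph{Lower bound.}
Every nonlinear utility can be put in conflict with the identity.

\begin{proposition}\label{prop:lower}
Let $T\ge K$, $\delta\in(0,1]$ and $\varphi\in\cU_\kappa$. For every algorithm, even one that knows $\varphi$ and $\delta$, some table with $\max_t\delta_t\le\delta$ has
\[
 \max\{\Reg_T(\id),\Reg_T(\varphi)\}=\Omega\bigl(K+\delta\sqrt{KT}+T\sigma_\varphi(\delta)\bigr).
\]
\end{proposition}

\begin{proof}
It suffices to force each term separately. First, give a uniformly random arm the constant loss $0$ and all other arms the constant loss $1$. With probability at least $1/2$, the first $\lfloor K/2\rfloor$ pulls miss the good arm. Second, binary tables force regret $\Omega(\sqrt{KT})$ when $T\ge K$ \citep[Theorem~5.1]{auer2002}, and we may scale them by $\delta$.

Third, let $u,v$ attain $\sigma=\sigma_\varphi(\delta)$, and let $\bar u$ be their midpoint. Note that $\sigma\le|u-v|/4$. Draw the losses of arm $2$ independently and uniformly from $\{u,v\}$. Give all other arms the constant loss $\bar u+\sigma/2$ if $\E[\varphi(\ell_{t,2})]=\varphi(\bar u)+\sigma$, and $\bar u-\sigma/2$ otherwise. As $\varphi$ is $1$-Lipschitz, $\id$ and $\varphi$ rank the two kinds of arms in opposite orders, each by an expected margin of at least $\sigma/2$. Since $I_t$ is independent of $\ell_{t,2}$, the two regrets sum to at least $T\sigma/2$ on average over the table.
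\end{proof}

\section{Fixed \texorpdfstring{$\kappa$}{kappa}: One Algorithm for Every Utility}\label{sec:main}

The algorithm works in blocks of $B$ rounds. Before each block, an outer learner chooses a weight $x_i$ and a slope function $a_i$ for every arm $i$. One should think of $a_i$ as the utility under which arm $i$ is hardest to compete with. The task within the block is to keep the weighted regret $\sum_ix_i\int_{\ell_{t,i}}^{c_t}a_i$ small.

If all losses are near a level $r$, then sampling from $\pi_i\propto x_ia_i(r)$ makes this quantity vanish to first order. To pay for the remainder, we try several arms from $\pi$ and sometimes commit to the best one. Committing is harmful when the observations are stale, so we do it only as often as the roughness of the slopes requires. The outer learner therefore also declares a bound $\omega_i$ on the roughness of $a_i$, and is charged for it.

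\paragraph{Moduli.}
A \emph{modulus} is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ for which $\omega(d)/d$ is nonincreasing. Its \emph{energy} is $h(d)=d\,\omega(d)$. Sums, maxima and minima of moduli are moduli. From $\omega(\lambda d)\le\lambda\omega(d)$ for $\lambda\ge1$, we get
\begin{align}
 h(d_1+\cdots+d_k)&\le k^2\max_jh(d_j),\label{eq:M1}\\
 \eps\,\omega(d)&\le h(d)/B+B\,h(\eps),\label{eq:M2}\\
 d\,(\omega(d)-\omega(d'))&\le\eps\,\omega(d)\qquad\text{if }d'\ge d-\eps,\label{eq:M3}
\end{align}
where all arguments are nonnegative. For \eqref{eq:M2}, separate the cases $\eps\le d/B$ and $\eps>d/B$.

\paragraph{The outer learner.}
Let $m=\lceil\log_2T\rceil$, and define knots $d_k=2^{1-k}$ for $k\in[m]$. A \emph{profile} is a pair $(a,\omega)$ with the following properties.
\begin{itemize}
\item The function $a:[0,1]\to[1/\kappa,1]$ is constant on each dyadic interval of length $2^{-m}$.
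\item The function $\omega$ is linear between consecutive knots and constant on $[0,d_m]$ and on $[1,\infty)$. It satisfies $0\le\omega\le1$ and $\omega(d_{k+1})\le\omega(d_k)\le2\omega(d_{k+1})$, so it is a modulus.
\item $|a(u)-a(v)|\le\omega(|u-v|)$ for all $u,v\in[0,1]$.
\end{itemize}
Let $\cZ$ be the set of points $z=(x_i,\,x_ia_i,\,x_i\omega_i)_{i\in[K]}$, where $x\in\Delta_K$ and each $(a_i,\omega_i)$ is a profile. This set is finite-dimensional, compact and convex.

Let $\Pi_k$ average a function over the dyadic intervals of length $2^{-k}$. The Haar projections are $P_0=\Pi_0$ and $P_k=\Pi_k-\Pi_{k-1}$. We use the linear coordinates
\[
 s_{i0}=x_i,\qquad s_{ik}=x_i\omega_i(d_k)\quad(k\in[m]),\qquad
 w_{ik}=x_iP_ka_i\quad(0\le k\le m).
\]
They satisfy $\|w_{ik}\|\le s_{ik}\le1$, because for $k\ge1$ each value of $P_ka_i$ is a difference of two averages inside one interval of length $d_k$. The regularizer in block $b$ is
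\begin{equation}\label{eq:reg}
 \Psi_b(z)=\frac1\eta\sum_{i=1}^K\Bigl(\frac{f(s_{i0},w_{i0})}{\gamma_b}+\sum_{k=1}^mf(s_{ik},w_{ik})\Bigr),
 \qquad f(s,w)=\log\frac1s+\frac{\|w\|^2}{16s^2}.
\end{equation}

\begin{algorithm}[H]
\caption{Path-length regret for all utilities in $\cU_\kappa$}\label{alg:main}
\KwInput{$K,T,\kappa$}
Set $n=\lceil8\kappa^2\rceil$, $B=n^{14}$, $\Lambda=n^6B^4$, $\eta=(9\Lambda)^{-2}$, $L=K\log(KT)$, $r_1=0$, $M_0=0$\;
\For{$b=1,\ldots,N=\lfloor T/B\rfloor$, with rounds $\cB_b=\{(b-1)B+1,\ldots,bB\}$,}{
 Set $\gamma_b=2^{-j}$ for the least integer $j\ge0$ with $M_{b-1}\le4^jL$\;
 Set $z_b=\argmax_{z\in\cZ}\bigl(\sum_{b'<b}G_{b'}(z)-\Psi_b(z)\bigr)$, with weights $x_{b,i}$ and profiles $(a_{b,i},\omega_{b,i})$\;
 Set $\pi_{b,i}\propto x_{b,i}\,a_{b,i}(r_b)$ and $\bar\omega_{b,i}(d)=\omega_{b,i}(d)+\gamma_bd$\;
 Independently draw arms $J,J_1,\ldots,J_n\sim\pi_b$ and uniform rounds $\tau,\tau'\in\cB_b$\;
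 Play $J$ on rounds $\tau$ and $\tau'$. On the first $n$ other rounds, play $J_1,\ldots,J_n$ and observe $\tilde y_1,\ldots,\tilde y_n$\;
 Set $\tilde D=\max_{k\in[n]}|\tilde y_k-r_b|$ and $\tilde\theta=\min\{1,\,n\max_{k\in[n]}\bar\omega_{b,J_k}(\tilde D)\}$\;
 With probability $\tilde\theta$ let $k$ minimize $\tilde y_k$, and otherwise draw $k$ uniformly from $[n]$. Play $J_k$ on all remaining rounds of $\cB_b\setminus\{\tau,\tau'\}$\;\label{line:commit}
 Set $r_{b+1}=c_\tau$, $\hat u_b=|c_\tau-r_b|$, $\hat v_b=|\tilde y_1-\tilde y_2|$ and $\hat\eps_b=|c_\tau-c_{\tau'}|$\;
 Form $G_b$ and $Z_b$ as below, and set $M_b=\max\{M_{b-1},\,Z_1+\cdots+Z_b\}$\;
}
Play arm $1$ on any leftover rounds\;
\end{algorithm}

For an energy $h$, the correction of block $b$ is
\[
 Y_b(h)\triangleq n^6h(\hat u_b)-n^9h(\hat v_b)+\Lambda h(\hat\eps_b).
\]
The tuning statistic is $Z_b\triangleq Y_b(d\mapsto d^2)+\Lambda\hat\eps_b^2$, which is at most $3\Lambda$. The payoff of arm $i$ with a profile $(a,\omega)$ of energy $h$ is
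\begin{equation}\label{eq:payoff}
 g_{b,i}(a,\omega)\triangleq
 \underbrace{\sum_{t\in\cB_b}\int_{r_b}^{c_t}a-\frac{B\,\ind\{J=i\}}{\pi_{b,i}}\int_{r_b}^{c_\tau}a}_{\text{estimated regret}}
 \;-\;\underbrace{\Bigl(Y_b(h)+\frac{\Lambda\ind\{J=i\}}{x_{b,i}}h(\hat\eps_b)\Bigr)}_{\text{charge}}.
\end{equation}
Finally, $G_b(z)\triangleq\sum_ix_i\,g_{b,i}(a_i,\omega_i)$, which is linear in $z$. Write $\E_b$ for expectation given the history before block $b$. Since $J\sim\pi_b$ and $\tau$ is uniform, the estimated regret has conditional mean $\E_b[\sum_{t\in\cB_b}\int_{\ell_{t,i}}^{c_t}a]$.

\begin{theorem}\label{thm:main}
For every oblivious loss table, Algorithm~\ref{alg:main} satisfies, simultaneously for all $\varphi\in\cU_\kappa$,
\[
 \Reg_T(\varphi)\lesssim K\log(KT)\log T+\sqrt{K\log(KT)\,\Qtwo}+Q_\varphi .
\]
\end{theorem}

Because the guarantee is simultaneous, we may apply it to an approximation of $\varphi$. This gives a bound that matches Proposition~\ref{prop:lower} for every $\varphi$ and $\delta$, up to logarithms and powers of $\kappa$.

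\begin{corollary}\label{cor:main}
If $\max_t\delta_t\le\delta$ for some $\delta\in(0,1]$, then Algorithm~\ref{alg:main} satisfies, for all $\varphi\in\cU_\kappa$,
\[
 \Reg_T(\varphi)\lesssim K\log(KT)\log T+\delta\sqrt{KT\log(KT)}+T\sigma_\varphi(\delta).
\]
\end{corollary}

The corollary and Lemmas~\ref{lem:ftrl}, \ref{lem:haar} and~\ref{lem:approx} are proved in Appendix~\ref{app}.

\subsection{Analysis of Algorithm~\ref{alg:main}}

We start from a local-norm bound for the outer learner, stated generally enough to be reused in Section~\ref{sec:kappa}.

\begin{lemma}\label{lem:ftrl}
Let $\cZ$ be a finite-dimensional compact convex set of tuples $(s_q,w_q)_q$ with $\|w_q\|\le s_q\le1$, containing a point with all $s_q>0$. Let $\Psi_b=\eta^{-1}\sum_q\lambda_{b,q}f(s_q,w_q)$, where $\lambda_{b,q}\ge1$ is nondecreasing in $b$. For linear payoffs $G_b$, let $z_b=(s_{b,q},w_{b,q})_q$ maximize $\sum_{b'<b}G_{b'}-\Psi_b$. Let $\|G_b\|_*$ be the norm dual to
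\[
 \|(\xi_q,\zeta_q)_q\|_b^2=\sum_q\lambda_{b,q}\bigl(\xi_q^2+\|\zeta_q\|^2\bigr)/s_{b,q}^2 .
\]
If $\eta\|G_b\|_*\le1/32$ for all $b$, then every $\bar z\in\cZ$ satisfies
\begin{equation}\label{eq:ftrl}
 \sum_{b=1}^NG_b(\bar z)\le\Psi_N(\bar z)+\sum_{b=1}^N\bigl(G_b(z_b)+32\eta\|G_b\|_*^2\bigr).
\end{equation}
Moreover, $s_{b+1,q}\le2s_{b,q}$ for all $q$ whenever $\Psi_{b+1}=\Psi_b$.
\end{lemma}

Steps 1 and 2 show that each summand on the right of \eqref{eq:ftrl} has conditional mean at most $\gamma_b\E_b[Z_b]$. Step 3 shows that the total charge to any fixed profile is bounded by its path length.

In the first two steps we fix a block, condition on its past, and drop the index $b$. We use $n\ge32$ and $\kappa\le n/16$ without comment. Let $W=\sum_ix_ia_i(r)\in[1/\kappa,1]$, so that $\pi_i/x_i=a_i(r)/W\in[1/\kappa,\kappa]$. Let $h_i$ and $\bar h_i$ be the energies of $\omega_i$ and $\bar\omega_i$, and put $H=\sum_ix_i\bar h_i$. Let $\ell$ be the first loss vector of the block, and let $\eps_j=\max_{t,t'\in\cB}|\ell_{t,j}-\ell_{t',j}|$. Define
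\[
 U\triangleq\E[H(\hat u)],\qquad
 V\triangleq\sum_{i,j}\pi_i\pi_j\bar h_i(|\ell_i-\ell_j|),\qquad
 E\triangleq\sum_j\pi_j\bigl(H(\eps_j)+\bar h_j(\eps_j)\bigr),
\]
and $\Sigma\triangleq U+V+E$. These three quantities measure the error of the level $r$, the spread of the arms, and their movement.

For the analysis, draw one more independent arm $J_0\sim\pi$. With maxima over $0\le k\le n$, set
\[
 \omega^*=\max_k\bar\omega_{J_k},\qquad \eps^*=\max_k\eps_{J_k},\qquad
 D^*=\max_k\max_{t\in\cB}|\ell_{t,J_k}-r|,\qquad X=\E[h^*(D^*)],
\]
where $h^*$ is the energy of $\omega^*$.

\begin{lemma}\label{lem:moments}
We have $X\le4n^3\Sigma$, $\;\E[h^*(\eps^*)]\le n^3E$, $\;\E[H(\hat v)]\le2n(V+E)$, and
\[
 E/B^2\le\E\bigl[H(\hat\eps)+\bar h_J(\hat\eps)\bigr]\le E .
\]
\end{lemma}

\begin{proof}
Since $\sum_i\pi_i\bar h_i\le\kappa H$, we have $\E[\bar h_{J_k}(\eps_{J_l})]\le\kappa E$ for all $k,l$, equal or not. Summing over the $(n+1)^2$ pairs gives the second bound. Next,
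\[
 \max_{t\in\cB}|\ell_{t,J_l}-r|\le\eps_{J_l}+|\ell_{J_l}-\ell_{J_k}|+|\ell_{J_k}-\ell_J|+\eps_J+\hat u .
\]
Apply $\bar h_{J_k}$ and \eqref{eq:M1}. The expectation is at most $25(2\kappa E+2V+\kappa U)$, and summing over $k,l$ gives $X\le50\kappa(n+1)^2\Sigma\le4n^3\Sigma$.

For each arm $i$ we have $\hat v\le\eps_{J_1}+|\ell_{J_1}-\ell_i|+|\ell_i-\ell_{J_2}|+\eps_{J_2}$. Applying $\bar h_i$ and averaging with weights $x_i\le\kappa\pi_i$ gives $\E[H(\hat v)]\le16(2E+2\kappa V)\le2n(V+E)$. Finally, $\hat\eps\le\eps_J$, and given $J$ equality holds with probability at least $B^{-2}$.
\end{proof}

\paragraph{Step 1: bound the weighted regret of a block.}
The weighted regret of playing arm $j$ on round $t$ is
\begin{equation}\label{eq:R}
 R_t(j)\triangleq\sum_ix_i\int_{\ell_{t,i}}^{\ell_{t,j}}a_i
 =W\,\E_{J_0}\Bigl[\int_{\ell_{t,J_0}}^{\ell_{t,j}}\frac{a_{J_0}(u)}{a_{J_0}(r)}\,du\Bigr].
\end{equation}
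In the second form the comparator $J_0$ is exchangeable with the candidates $J_1,\ldots,J_n$. We may therefore average over which of the $n+1$ arms is the comparator, and this leaves a deterministic inequality.

Fix a round $t$. For $0\le k\le n$, put $y_k=\ell_{t,J_k}$, $\tilde a_k=a_{J_k}/a_{J_k}(r)$, and
\[
 \alpha_k=\frac1n\sum_{j\ne k}\int_{y_k}^{y_j}\tilde a_k,\qquad
 \beta_k=\int_{y_k}^{\min_{j\ne k}y_j}\tilde a_k .
\]
These are the regrets to comparator $k$ of a uniform choice and of a greedy choice among the other arms. Let
\[
 S=\sum_{k=0}^n\bigl(y_k-\min_jy_j\bigr),\qquad D=\max_k|y_k-r|,\qquad\theta=\min\{1,n\omega^*(D)\}.
\]
Define $\theta_k$ in the same way as $\theta$, but with index $k$ omitted from the maxima in both $\omega^*$ and $D$.

\begin{lemma}\label{lem:select}
For every realization of $J_0,\ldots,J_n$,
\[
 \sum_{k=0}^n\alpha_k\le2\kappa\,\omega^*(D)S
 \qquad\text{and}\qquad
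 \sum_{k=0}^n\bigl(\theta_k\beta_k+(1-\theta_k)\alpha_k\bigr)\le-\frac{\theta S}{4\kappa}.
\]
\end{lemma}

\begin{proof}
Each $\tilde a_k$ takes values in $[1/\kappa,\kappa]$, and $|\tilde a_k(u)-1|\le\kappa\omega^*(D)$ whenever $|u-r|\le D$. Pairing terms gives
\[
 \sum_k\alpha_k=\frac1n\sum_{j<k}\int_{y_k}^{y_j}(\tilde a_k-\tilde a_j).
\]
The first claim follows because $\sum_{j<k}|y_j-y_k|\le nS$.

Let $k_0$ minimize $y_k$. The second smallest value exceeds $y_{k_0}$ by at most $S/n$, so $\beta_{k_0}\le\kappa S/n$. For $k\ne k_0$ we have $\beta_k\le-(y_k-y_{k_0})/\kappa$. Hence $\sum_k\beta_k\le\kappa S/n-S/\kappa$. We also have $0\le\alpha_k-\beta_k\le\kappa S/n$ for every $k$.

Always $\theta_k\le\theta$. Fix one index attaining $D$ and one attaining $\omega^*(D)$. Omitting any other index leaves $\theta$ unchanged. The second sum is therefore at most
\[
 \theta\sum_k\beta_k+(1-\theta)\sum_k\alpha_k+\frac{2\theta\kappa S}n
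 \le\theta S\Bigl(\frac{3\kappa}n-\frac1\kappa\Bigr)+2\kappa(1-\theta)\omega^*(D)S
 \le\theta S\Bigl(\frac{5\kappa}n-\frac1\kappa\Bigr).
\]
The last step uses $(1-\theta)\omega^*(D)\le\theta/n$. Since $n\ge8\kappa^2$, this proves the claim.
\end{proof}

The algorithm sees the stale values $\tilde y_k$ and not the values $y_k$. The next lemma accounts for the difference.

\begin{lemma}\label{lem:block}
$\displaystyle\E\Bigl[\sum_{t\in\cB}R_t(I_t)\Bigr]\le2n^5\Sigma+n^5B^2E-n^{11}V$.
\end{lemma}

\begin{proof}
Condition also on $\tau,\tau'$, which are independent of the arms. At most $n+2$ rounds are not governed by Line~\ref{line:commit}, and on those rounds $I_t\sim\pi$. By \eqref{eq:R}, exchangeability, Lemma~\ref{lem:select} and $S\le2nD$, each of them has
\begin{equation}\label{eq:fresh}
 \E[R_t(I_t)]=\frac W{n+1}\E\Bigl[\sum_k\alpha_k\Bigr]\le4\kappa X .
\end{equation}

Now let $t$ be governed by Line~\ref{line:commit}. Consider the ideal rule that uses $y_1,\ldots,y_n$ in place of $\tilde y_1,\ldots,\tilde y_n$, and so is greedy with probability $\theta_0$. By exchangeability and Lemma~\ref{lem:select}, its expected weighted regret is
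\[
 W\,\E[\theta_0\beta_0+(1-\theta_0)\alpha_0]\le-\frac{\E[\theta S]}{4\kappa^2(n+1)} .
\]
With $d=|y_0-y_1|$, we have $S\ge d$ and $D\ge d/2$. As $\bar\omega_{J_0}(d)\le2$, it follows that $\theta S\ge\bar h_{J_0}(d)/2$. Moreover, $|\ell_{J_0}-\ell_{J_1}|\le d+\eps_{J_0}+\eps_{J_1}$, so \eqref{eq:M1} gives $V\le9\E[\bar h_{J_0}(d)]+9\kappa E$. The ideal rule thus has expected weighted regret at most
\begin{equation}\label{eq:ideal}
 -\frac{\E[\bar h_{J_0}(d)]}{n(n+1)}\le-\frac{V/9-\kappa E}{n(n+1)}\le-\frac{2V}{n^3}+E .
\end{equation}

We compare the two rules for fixed $J_1,\ldots,J_n$. The value $R_t(J_k)$ is a nondecreasing $1$-Lipschitz function of $y_k$, and $|\tilde y_k-y_k|\le\eps^*$. Hence the stale greedy choice is worse than the ideal greedy choice by at most $2\eps^*$. The uniform choice is worse than the ideal greedy choice by an amount in $[0,2D_0]$, where $D_0=\max_{k\in[n]}|y_k-r|$. The excess of the actual rule over the ideal rule is therefore at most
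\begin{equation}\label{eq:stale}
 2\eps^*\tilde\theta+2D_0(\theta_0-\tilde\theta)_+
 \le2\eps^*(\tilde\theta+\theta_0)
 \le4n\,\eps^*\omega^*(D^*)
 \le4n\bigl(h^*(D^*)/B+B\,h^*(\eps^*)\bigr).
\end{equation}
The first step applies \eqref{eq:M3} to the modulus $\min\{1,n\max_{k\in[n]}\bar\omega_{J_k}\}$, using $\tilde D\ge D_0-\eps^*$. The last step is \eqref{eq:M2}.

Between $B/2$ and $B$ rounds are governed by Line~\ref{line:commit}. By \eqref{eq:fresh}--\eqref{eq:stale} and Lemma~\ref{lem:moments}, the total is at most
\[
 \bigl(4\kappa(n+2)+4n\bigr)X+(B+4n^4B^2)E-BV/n^3 .
\]
The coefficient of $X$ is at most $n^2/2$, and $X\le4n^3\Sigma$. This gives the lemma.
\end{proof}

\paragraph{Step 2: control the stability of the outer learner.}
The barrier \eqref{eq:reg} is designed so that an observed loss difference $d$ costs only $\bar h_i(d)$ in squared dual norm. This is the same energy that appears in the negative term $V$.

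\begin{lemma}\label{lem:haar}
Fix an arm $i$ and $u,v\in[0,1]$, and let $d=|u-v|$. Consider the two linear functionals on $\cZ$ that send a point to $x_i\int_v^ua_i$ and to $x_i\,d\,\omega_i(d)$. At the current iterate, each has dual norm at most $3x_i\sqrt{\bar h_i(d)}$.
\end{lemma}

\begin{lemma}\label{lem:ledger}
In every block, $\eta\|G_b\|_*\le1/32$ and
$\E_b\bigl[G_b(z_b)+32\eta\|G_b\|_*^2\bigr]\le\gamma_b\E_b[Z_b]$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:haar} to each term of \eqref{eq:payoff}. Using $\sum_ix_i\sqrt{\bar h_i}\le\sqrt H$ and $x_J/\pi_J\le\kappa$, we get
\[
 \tfrac13\|G\|_*\le\sum_{t\in\cB}\sqrt{H(|c_t-r|)}+B\kappa\sqrt{\bar h_J(\hat u)}
 +n^6\sqrt{H(\hat u)}+n^9\sqrt{H(\hat v)}+\Lambda\sqrt{H(\hat\eps)}+\Lambda\sqrt{\bar h_J(\hat\eps)} .
\]
The coefficients on the right sum to at most $3\Lambda$, and each radicand is at most $2$. Thus $\eta\|G\|_*\le\sqrt2/(9\Lambda)\le1/32$.

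Given $\tau,\tau'$, each round plays either one of $J_1,\ldots,J_n$ or the arm $J$, which has the law of $J_1$. Hence $\E[H(|c_t-r|)]\le\kappa\E[\bar h_{J_0}(|c_t-r|)]\le\kappa X$ and $\E[\bar h_J(\hat u)]\le X$. By Lemma~\ref{lem:moments}, every radicand then has mean at most $n^4\Sigma$. The Cauchy--Schwarz inequality gives
\[
 32\eta\,\E\|G\|_*^2\le32\eta(9\Lambda)^2n^4\Sigma\le n^5\Sigma .
\]

The estimated-regret part of $G(z_b)$ has mean $\E[\sum_tR_t(I_t)]$. Since $h_i(d)=\bar h_i(d)-\gamma d^2$, the weighted charge equals $Y(H)+\Lambda\bar h_J(\hat\eps)-\gamma Z$. By Lemma~\ref{lem:moments}, its mean is at least
\[
 n^6U-2n^{10}(V+E)+n^6B^2E-\gamma\E[Z].
\]
Together with Lemma~\ref{lem:block}, this bounds $\E[G(z_b)+32\eta\|G\|_*^2-\gamma Z]$ by
\[
 (3n^5-n^6)\,U+(3n^5+2n^{10}-n^{11})\,V+(3n^5+2n^{10}+n^5B^2-n^6B^2)\,E .
\]
All three coefficients are negative.
\end{proof}

\paragraph{Step 3: bound the charges by the path length.}
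The level $r_{b+1}$ is the loss of an arm drawn in block $b$. Its error is therefore comparable to the spread in that block, which the negative term of $Y_b$ refunds. Let $\Delta_b$ be the sum of $\delta_t$ over the rounds $t\ge2$ of $\cB_b\cup\cB_{b+1}$, where $\cB_{N+1}=\varnothing$. For any energy $h$, \eqref{eq:M1} gives
\begin{equation}\label{eq:Delta}
 \hat\eps_b\le\Delta_b,\qquad\sum_bh(\Delta_b)\le8B^2\sum_{t=2}^Th(\delta_t).
\end{equation}

\begin{lemma}\label{lem:charge}
For every fixed energy $h$ with $h(1)\le1$,
\[
 \E\Bigl[\max_{0\le N'\le N}\sum_{b\le N'}Y_b(h)\Bigr]\lesssim\log T+\sum_{t=2}^Th(\delta_t).
\]
\end{lemma}

\begin{proof}
We use a standard maximal inequality. If $\xi_b\in[0,1]$ is determined by the end of block $b$, then
\begin{equation}\label{eq:ville}
 \E\Bigl[\max_{N'\ge0}\sum_{b\le N'}(\xi_b-2\E_b\xi_b)\Bigr]\le1,\qquad
 \E\Bigl[\max_{N'\ge0}\sum_{b\le N'}(\tfrac12\E_b\xi_b-\xi_b)\Bigr]\le1 .
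\end{equation}
Indeed, $e^\xi\le1+2\xi$ and $e^{-\xi}\le1-\xi/2$ on $[0,1]$, so the exponentials of both partial sums are supermartingales. Each maximum thus exceeds $s>0$ with probability at most $e^{-s}$.

Let $\ell^{(b)}$ be the first loss vector of block $b$, and set $\chi_b=\sum_j\pi_{b,j}\,h(|\ell^{(b)}_j-r_{b+1}|)\in[0,1]$. If $\gamma_{b+1}=\gamma_b$, then Lemma~\ref{lem:ftrl} gives $x_{b+1}\le2x_b$, and so $\pi_{b+1}\le2\kappa^2\pi_b$. In that case \eqref{eq:M1} yields
\begin{equation}\label{eq:cross1}
 \E_{b+1}[h(\hat u_{b+1})]\le n\chi_b+4h(\Delta_b).
\end{equation}
Since $M_N\le3\Lambda T$, the value of $\gamma_b$ changes at most $C\triangleq\lceil\log_4(3\Lambda T)\rceil\lesssim\log T$ times.

In block $b$, the pair $(J_2,\tau)$ has the law of $(J,\tau)$ and is independent of $J_1$. Hence $\E_b[\chi_b]=\E_b[h(|\ell^{(b)}_{J_1}-\ell_{\tau,J_2}|)]$. The argument of $h$ is at most $\hat v_b+2\Delta_b$, so
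\begin{equation}\label{eq:cross2}
 \E_b[\chi_b]\le9\E_b[h(\hat v_b)]+9h(\Delta_b).
\end{equation}
Apply the first part of \eqref{eq:ville} to $h(\hat u_b)$ and to $\chi_b$, and the second part to $h(\hat v_b)$. With \eqref{eq:cross1} and \eqref{eq:cross2}, we obtain nonnegative variables $\zeta_1,\zeta_2,\zeta_3$ of mean at most one such that, for all $N'$ and with sums over $b\le N'$,
\begin{align*}
 \sum h(\hat u_b)&\le\zeta_1+2(1+C)+2n\sum\chi_b+8\sum h(\Delta_b),\\
 \sum\chi_b&\le\zeta_2+36\zeta_3+36\sum h(\hat v_b)+18\sum h(\Delta_b).
\end{align*}
Substitute the second line into the first and multiply by $n^6$. The coefficient of $\sum h(\hat v_b)$ becomes $72n^7\le n^9$, so the negative term of $Y_b$ cancels it. The remaining terms are bounded by \eqref{eq:Delta}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first replace the utility by a profile.

\begin{lemma}\label{lem:approx}
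For each $\varphi\in\cU_\kappa$ there is a profile $(a,\omega)$, with energy $h$, such that $|\varphi(u)-\int_0^ua|\le1/T$ for all $u$ and $\sum_th(\delta_t)\le8Q_\varphi+2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $N\ge1$, since otherwise $T<B\lesssim1$. Fix $\varphi$ and an arm $i$. Let $z^\star\in\cZ$ put all weight on arm $i$, with the profile from Lemma~\ref{lem:approx}. The importance-weighted charge in \eqref{eq:payoff} has conditional mean at most $\kappa\Lambda h(\Delta_b)$. Fewer than $B$ rounds are left over, so
\begin{equation}\label{eq:final}
 \E\Bigl[\sum_{t=1}^T\bigl(\varphi(c_t)-\varphi(\ell_{t,i})\bigr)\Bigr]
 \le\E\Bigl[\sum_bG_b(z^\star)\Bigr]+\E\Bigl[\sum_bY_b(h)\Bigr]+\kappa\Lambda\sum_bh(\Delta_b)+B+2 .
\end{equation}
By Lemma~\ref{lem:charge}, \eqref{eq:Delta} and Lemma~\ref{lem:approx}, the terms after the first are $\lesssim\log T+Q_\varphi$.

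Let $z^\circ$ have uniform weights and the profile $a\equiv\omega\equiv1$ on every arm. Put $\bar z=(1-1/T)z^\star+z^\circ/T$. Every fixed $z\in\cZ$ has $|\E_b[G_b(z)]|\lesssim1$, so replacing $z^\star$ by $\bar z$ changes the first term of \eqref{eq:final} by $\lesssim1$. All coordinates $s_{jk}$ of $\bar z$ are at least $1/(KT)$, so $\eta\Psi_N(\bar z)\le2L/\gamma_N+2mL$. Lemmas~\ref{lem:ftrl} and~\ref{lem:ledger} now give
\begin{equation}\label{eq:outer}
 \E\Bigl[\sum_bG_b(\bar z)\Bigr]\le\frac2\eta\Bigl(\E\Bigl[\frac L{\gamma_N}\Bigr]+mL\Bigr)+\E\Bigl[\sum_b\gamma_bZ_b\Bigr].
\end{equation}

The sequence $\gamma_b$ is nonincreasing and $Z_1+\cdots+Z_b\le M_b$. Also, $M_b\le4^jL+3\Lambda$ whenever $\gamma_b=2^{-j}$. Summation by parts yields
\[
 \sum_b\gamma_bZ_b\le\sum_b\gamma_b(M_b-M_{b-1})
 \le\sum_{j\ge0:\,2^{-j}\ge\gamma_N}2^{-j}(4^jL+3\Lambda)\le\frac{2L}{\gamma_N}+6\Lambda .
\]
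The definition of $\gamma_N$ gives $L/\gamma_N\le L+2\sqrt{LM_N}$. Lemma~\ref{lem:charge} and \eqref{eq:Delta}, applied to the energy $d^2$, give $\E[M_N]\lesssim\log T+\Qtwo$. By Jensen's inequality, the right side of \eqref{eq:outer} is $\lesssim mL+\sqrt{L\Qtwo}$. Substituting into \eqref{eq:final} and maximizing over $i$ finishes the proof.
\end{proof}

\section{Growing \texorpdfstring{$\kappa$}{kappa}: the Minimax Rate for the Worst Utility}\label{sec:kappa}

We now determine how the regret depends on $\kappa$, allowing $\kappa=\infty$. With full information there is no dependence at all: following the best arm of the previous round has regret at most $1+2\Qone$ on all of $\cU_\infty$. With bandit feedback, a pull of a bad arm can cost one utility $\kappa$ times more than it costs another.

For the worst utility there is no need to learn slopes. Given $\mu\in(0,1]$, define $\psi(z)=z_+-\mu z_-$. Every $\varphi\in\cU_\kappa$ satisfies
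\begin{equation}\label{eq:psi}
 \varphi(u)-\varphi(v)\le\psi(u-v)+(\mu-1/\kappa)_+ .
\end{equation}
Algorithm~\ref{alg:inc} controls the sum of the $\psi$ terms directly. It keeps an incumbent arm with recorded loss $r_t$, and occasionally probes a challenger. Probing and then staying with an improved arm is also the basic move of \citet{qian2026}.

\begin{algorithm}[H]
\caption{Incumbent and challenger}\label{alg:inc}
\KwInput{$K,T,\mu\in(0,1]$}
Set $\rho=\mu/2$ and $\eta=\rho/64$. Play arm $1$, make it the incumbent, and set $r_2=c_1$\;
\For{$t=2,\ldots,T$}{
 Set $x_t=\argmax_{x\in\Delta_K}\bigl(\sum_{2\le s<t}\inner x{\hat g_s}-\eta^{-1}\sum_i\log(1/x_i)\bigr)$\;
 \eIf{an independent coin with bias $\rho$ shows heads}{
  Probe: play $I_t\sim x_t$ and set $\hat g_{t,i}=\ind\{I_t=i\}\,\psi(r_t-c_t)/(\rho x_{t,i})$\;
  Set $r_{t+1}=\min\{r_t,c_t\}$, and make $I_t$ the incumbent if $c_t<r_t$\;
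 }{
  Play the incumbent, and set $\hat g_t=0$ and $r_{t+1}=c_t$\;
 }
}
\end{algorithm}

\begin{theorem}\label{thm:kappa}
Let $K\le T$, $3\le q\le T$, $\kappa\in[2,\infty]$ and $L=K\log(KT)$. For a suitable $\mu$, Algorithm~\ref{alg:inc} satisfies, on every table with $\Qone\le q$,
\[
 \sup_{\varphi\in\cU_\kappa}\Reg_T(\varphi)=\order\Bigl(\min\bigl\{\kappa(L+q),\sqrt{T(L+q)}\bigr\}\Bigr).
\]
Conversely, for every algorithm, some table with $\Qone\le q$ has
\[
 \sup_{\varphi\in\cU_\kappa}\Reg_T(\varphi)=\Omega\Bigl(\min\bigl\{\kappa(K+q),\sqrt{T(K+q)}\bigr\}\Bigr).
\]
\end{theorem}

\subsection{Analysis of Algorithm~\ref{alg:inc}}

\begin{lemma}\label{lem:inc}
For every arm $i$, we have $\E[\sum_{t=1}^T\psi(c_t-\ell_{t,i})]\le(128L+4\Qone+6)/\mu$.
\end{lemma}

\begin{proof}
Let $S_\pm=\E[\sum_{t\ge2}\sum_jx_{t,j}(r_t-\ell_{t,j})_\pm]$. On a non-probe round $t$, the value $r_t$ is the loss of the same arm on the round $s<t$ when it was recorded. The intervals $(s,t]$ are disjoint, so $|c_t-r_t|$ sums to at most $\Qone$ over non-probe rounds. A probe lowers the recorded loss by $(r_t-c_t)_+$, and the recorded loss stays in $[0,1]$. Hence
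\begin{equation}\label{eq:inc}
 \rho S_+\le1+\Qone,\qquad\E\Bigl[\sum_{t\ge2}(c_t-r_t)_+\Bigr]\le\Qone+\rho S_- .
\end{equation}

The vector $\hat g_t$ is conditionally unbiased for $g_{t,j}=\psi(r_t-\ell_{t,j})\in[-1,1]$. Apply Lemma~\ref{lem:ftrl} with $s_j=x_j$, $w_j=0$ and unit weights $\lambda$. We have $\eta\|\hat g_t\|_*\le1/64$, and $32\eta\|\hat g_t\|_*^2$ has conditional mean at most $\frac12\sum_jx_{t,j}|g_{t,j}|$. Take as comparator arm $i$ mixed with the uniform distribution at weight $1/T$. This gives
\[
 \E\Bigl[\sum_{t\ge2}g_{t,i}\Bigr]\le2+\frac{128L}\mu+(S_+-\mu S_-)+\frac12(S_++\mu S_-).
\]
As $\psi$ is nondecreasing and $1$-Lipschitz, $\psi(c_t-\ell_{t,i})\le g_{t,i}+(c_t-r_t)_+$. Adding the second bound of \eqref{eq:inc} cancels $S_-$. Including round $1$, the total is at most $3+128L/\mu+\Qone+\frac32S_+$, and the first bound of \eqref{eq:inc} completes the proof.
\end{proof}

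The lower bound hides short windows of zero loss, as in the lower bounds for dynamic regret of \citet{wei2016} and \citet{qian2026}. Here one utility penalizes the search for a window, and another penalizes missing it.

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
For the upper bound, combine \eqref{eq:psi} with Lemma~\ref{lem:inc}. For finite $\kappa$, the choice $\mu=1/\kappa$ gives the first rate. If $L+q\le T$, the choice $\mu=\sqrt{(L+q)/T}$ gives the second rate, and otherwise that rate is trivial.

For the lower bound, it suffices to force $\Omega(\min\{\kappa K,\sqrt{TK}\})$ and $\Omega(\min\{\kappa q,\sqrt{Tq}\})$ separately. Let $\varphi_{\rm hi}$ have slope $1/\kappa$ on $[0,1/2]$ and slope $1$ on $[1/2,1]$, and let $\varphi_{\rm lo}$ have these slopes exchanged. The default loss vector is $(1/2,1,\ldots,1)$. After each construction ends, all losses equal $1/2$.

\emph{Dependence on $K$.} Let $w=\lfloor\min\{\kappa/2,\sqrt{T/(K-1)}\}\rfloor\ge1$ and $D=(K-1)w$. Use the default vector for $w$ windows of $D$ rounds each. If arms other than $1$ are pulled at least $D/4$ times in expectation during these windows, then $\Reg_T(\varphi_{\rm hi})\ge D/8$. Otherwise, among the $D$ pairs of an arm $i\ge2$ and a window, some pair is visited with probability at most $1/4$. Set the loss of that arm to $0$ in that window. The new table has $\Qone\le3$, and the learner still misses the pair with probability at least $3/4$. Outside the window, the learner gains at most $1/(2\kappa)$ per round over arm $i$ under $\varphi_{\rm lo}$. Thus $\Reg_T(\varphi_{\rm lo})\ge3D/8-wD/(2\kappa)\ge D/8$.

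\emph{Dependence on $q$.} If $\kappa<8$, run the third construction of Proposition~\ref{prop:lower} for $\lfloor q\rfloor$ rounds. Since $\sigma_{\varphi_{\rm hi}}(1)\ge1/8$, it forces regret $\Omega(q)$.

If $\kappa\ge8$, let $M=\lfloor q/3\rfloor$ and $w=\lfloor\min\{\kappa/8,\sqrt{T/M}\}\rfloor\ge1$. Use $M$ epochs, each made of $w$ windows of $w$ rounds. Independently in each epoch, with probability $1/2$, all arms $i\ge2$ have loss $0$ in one uniformly random window. All other rounds of the epoch use the default vector, so $\Qone\le3M\le q$.

Condition on the learner's random seed and on the earlier epochs. Let $k$ be the number of pulls of arms $i\ge2$ that the learner would make in the current epoch if it had no zero window. A zero window is then missed with probability at least $1-k/w$. In this epoch, the expected regret to arm $1$ under $\varphi_{\rm hi}$ and the expected regret to arm $2$ under $\varphi_{\rm lo}$ are respectively at least
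\[
 \frac k4-\frac w{4\kappa}\qquad\text{and}\qquad\frac{w-k}4-\frac{w^2}{2\kappa}.
\]
Their sum is at least $w/8$. Summing over epochs, some table has regret at least $Mw/16$ under one of the two utilities.
\end{proof}

\section{Conclusion}

When losses change slowly, a bandit learner need not know how they are valued. One run serves every utility with a bounded slope ratio, and each utility pays for the path length that corresponds to its own smoothness. The second-order bound for ordinary regret is the case of a linear utility.

Two questions are left open. First, Theorem~\ref{thm:kappa} settles the dependence on $\kappa$ for the worst utility, but we do not know the right power of $\kappa$ for smooth utilities. Second, \eqref{eq:psi} holds on every sample path, so Algorithm~\ref{alg:inc} also controls a utility chosen after the run. Theorem~\ref{thm:main} takes the expectation separately for each utility, and we have not shown that its finer rates survive such a choice.

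\appendix
\section{Omitted Details in Section~\ref{sec:main}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:ftrl}]
We adapt the curvature calculation that \citet{wei2018} and \citet{zhang2026} use for the log-barrier. At a point with $\|w\|\le s$, the second derivative of $f$ in direction $(\xi,\zeta)$ is
\[
 \frac{\xi^2}{s^2}+\frac1{16}\Bigl(\frac{2\|\zeta\|^2}{s^2}-\frac{8\xi\inner w\zeta}{s^3}+\frac{6\xi^2\|w\|^2}{s^4}\Bigr)
 \ge\frac{\xi^2+\|\zeta\|^2}{16s^2},
\]
where we used $8|\xi|\,\|w\|\,\|\zeta\|/s\le\|\zeta\|^2+16\xi^2\|w\|^2/s^2$. In particular the maximizers are unique, and they have all $s_q>0$.

Let $z_b^+$ maximize $\sum_{b'\le b}G_{b'}-\Psi_b$, with maximum value $\Phi_b$, and let $\nu=\|z_b^+-z_b\|_b$. At the point $z_b+t(z_b^+-z_b)$, each $s_q$ is at most $(1+t\nu)s_{b,q}$. Integrating the second derivative and adding the two first-order optimality conditions gives
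\[
 \frac{\nu^2}{16(1+\nu)}=\int_0^1\frac{\nu^2\,dt}{16(1+t\nu)^2}
 \le\eta\inner{\nabla\Psi_b(z_b^+)-\nabla\Psi_b(z_b)}{z_b^+-z_b}
 \le\eta\,G_b(z_b^+-z_b)\le\eta\|G_b\|_*\,\nu .
\]
Hence $\nu/(1+\nu)\le16\eta\|G_b\|_*\le1/2$. It follows that $\nu\le1$ and $\nu\le32\eta\|G_b\|_*$, so $G_b(z_b^+)\le G_b(z_b)+32\eta\|G_b\|_*^2$. If $\Psi_{b+1}=\Psi_b$, then $z_{b+1}=z_b^+$, and $\nu\le1$ gives $s_{b+1,q}\le2s_{b,q}$.

Since $f\ge0$ on $\cZ$, the regularizers are nonnegative and nondecreasing in $b$. Therefore $\Phi_b\le\Phi_{b-1}+G_b(z_b^+)$, where $\Phi_0=0$. Summing and using $\Phi_N\ge\sum_bG_b(\bar z)-\Psi_N(\bar z)$ proves \eqref{eq:ftrl}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
Assume $d>0$. The second functional is $d$ times a convex combination of the coordinates $s_{ik}$, with coefficients that depend only on $d$. By the triangle inequality, its dual norm is at most its current value $x_ih_i(d)$. This is at most $x_i\sqrt{\bar h_i(d)}$, because $h_i(d)\le1$.

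Let $\ind_I$ be the indicator of the interval between $u$ and $v$. The first functional is $\pm\sum_k\inner{w_{ik}}{P_k\ind_I}$, so its squared dual norm is at most
\[
 x_i^2\Bigl(\gamma d^2+\sum_{k=1}^m\omega_i(d_k)^2\|P_k\ind_I\|^2\Bigr).
\]
By orthogonality, $\sum_k\|P_k\ind_I\|^2\le d$. The terms with $d_k\le d$ therefore sum to at most $d\,\omega_i(d)^2\le h_i(d)$.

For $d_k>d$, put $\lambda=\omega_i(d)/d>0$. Then $\omega_i(d_k)\le\min\{1,\lambda d_k\}$ and $\|P_k\ind_I\|^2\le\|\Pi_k\ind_I\|^2\le2^kd^2=2d^2/d_k$. The $k$th term is thus at most
\[
 2h_i(d)\min\{\lambda d_k,\ 1/(\lambda d_k)\}.
\]
Since the knots are dyadic, these minima sum to at most $4$. The squared dual norm is at most $x_i^2(\gamma d^2+9h_i(d))\le9x_i^2\bar h_i(d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Take $a=\Pi_m\varphi'$ and $\omega(d_k)=\omega_\varphi(4d_k)$. The conditions on the knot values hold because $\omega_\varphi$ is nondecreasing, subadditive and at most one. Let $d=|u-v|$, and let $d_k$ be the largest knot not exceeding $\max\{d,d_m\}$. The cells containing $u$ and $v$ are translates of each other by at most $d+2^{-m}\le4d_k$. Hence $|a(u)-a(v)|\le\omega(d_k)\le\omega(d)$, and $(a,\omega)$ is a profile.

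The function $\int_0^ua$ agrees with $\varphi$ at multiples of $2^{-m}$, so the error is at most $2^{-m}\le1/T$. If $d\in[d_m,1]$, some knot lies in $[d,2d]$, and so $\omega(d)\le\omega_\varphi(8d)\le8\omega_\varphi(d)$. If $d<d_m$, then $h(d)\le d_m\le2/T$. Summing over $d=\delta_t$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $\sigma=\sigma_\varphi(\delta)$. Let $\tilde\varphi\in\cU_\kappa$ be the piecewise linear interpolant of $\varphi$ on the uniform grid of mesh $1/\lceil2/\delta\rceil\in[\delta/3,\delta/2]$.

We bound $e=\varphi-\tilde\varphi$ by a classical reflection argument. Let $u$ maximize $|e|$ in a cell, and let $v$ be the nearer endpoint. Then $2u-v$ lies in the same cell and $e(v)=0$, so $\sigma\ge|e(u)-\frac12e(2u-v)|\ge|e(u)|/2$. Thus $|e|\le2\sigma$ everywhere, and $\Reg_T(\varphi)\le\Reg_T(\tilde\varphi)+4T\sigma$.

The slopes of $\tilde\varphi$ on adjacent cells differ by at most $6\sigma/\delta$. Points within distance $\delta$ lie in half-open cells whose indices differ by at most three. Hence $\omega_{\tilde\varphi}(\delta)\le18\sigma/\delta$ and $Q_{\tilde\varphi}\le18T\sigma$. Now apply Theorem~\ref{thm:main} to $\tilde\varphi$, using $\Qtwo\le T\delta^2$.
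\end{proof}

\end{document}
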